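\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{prop}{Proposition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the differentiability of $\phi$-projections on Fréchet classes\\ beyond the finite case}
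\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For measures on a product of two arbitrary measurable spaces, we determine which $\phi$-divergences have differentiable projections on Fréchet classes. Under a regularity condition met by the usual divergences, the $\phi$-projection is directionally differentiable at every input measure that has a density and lies at finite divergence from the class if and only if $\liminf_{x\to\infty}\phi(x)\phi''(x)>0$. It is always continuously differentiable if and only if, in addition, $\phi''(0)=\infty$. No positivity, boundedness or invertibility assumption is needed, and the derivative is a Hilbert space projection. The critical growth of $\phi$ is $x\sqrt{\log x}$. Thus $I$-projections are always continuously differentiable, while minimum Hellinger and maximum likelihood projections can fail to have an influence function in a table with two rows and infinitely many columns. With three margins, differentiability can fail for every one of these divergences. As applications, we obtain influence functions, a delta method and a central limit theorem for $I$-projections of infinite contingency tables, with or without misspecification of the margins.
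\end{abstract}

\section{Introduction}

Adjusting a bivariate distribution to prescribed margins is one of the main uses of the $I$-projections of \citet{Csi75}. Given a measure $Q$ on $\Xc\times\Yc$ and the Fréchet class $\Mc$ of all probability measures with two given margins, one looks for the element $\Sc^*(Q)$ of $\Mc$ with the smallest Kullback--Leibler divergence relative to $Q$. This operation is known as raking in survey sampling and as the static Schrödinger problem in probability, and it underlies the discrete copulas of \citet{Gee20}. Using another $\phi$-divergence gives a $\phi$-projection.

When $Q$ is estimated, inference on $\Sc^*(Q)$ rests on the differentiability of $\Sc^*$. For finite spaces, continuity was studied by \citet{GieRef17}, asymptotics under misspecification by \citet{Jim11}, and the differentiability of $I$-projections on Fréchet classes by \citet{KojMar24}. \citet{GeeKojMar24} unified these results. They showed in particular that, for locally strongly convex $\phi$ with $\phi'(0)=-\infty$, $\phi$-projections on sets defined by linear equalities are continuously differentiable at strictly positive probability vectors. The appeal of this theorem is that almost nothing has to be checked on the unknown input. It applies equally to the Kullback--Leibler, Hellinger, reverse Kullback--Leibler, Jensen--Shannon and Neyman divergences.

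Its proof uses the implicit function theorem and thus an invertible Hessian. On infinite spaces, the corresponding operator need not have a bounded inverse, and the results that we know of restrict the input measure. \citet{BicRitWel91} construct efficient estimators when $Q\in\Mc$ dominates a multiple of the product of its margins. \citet{CarLab20} and \citet{CarChiLab22} differentiate the Schrödinger problem with respect to the margins for densities bounded away from zero and infinity, and \citet{HunKlaMun21} do so on countable spaces under conditions on the cost function. Continuity and stability with respect to $Q$ are studied by \citet{NutWie23} and \citet{DuaLyuPow26}.

The aim of this work is to find out exactly how much of the theorem of \citet{GeeKojMar24} survives for Fréchet classes on general spaces. We only ask that $Q$ has a density with respect to some product measure and that the minimal divergence is finite. The answer turns out to depend on a feature of $\phi$ that plays no role in the finite case. We show that $\Sc^*$ is always directionally differentiable if and only if
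\[
\liminf_{x\to\infty}\phi(x)\phi''(x)>0,
\]
and always continuously differentiable if and only if, moreover, $\phi''(0)=\infty$. Of the five divergences just listed, only the first passes this test. For each of the other four, there is a strictly positive $2\times\infty$ table at which the influence function does not exist. We also show that no choice of $\phi$ allows the positive result to be extended to three margins, and that the density assumption cannot be dropped.

Our proof passes to the limit in rescaled minimization problems, in the spirit of \citet{Mig76}, \citet{Har77} and \citet{Do92}. That approach requires enough feasible perturbations, a property which is usually assumed under the name of polyhedricity. Here it is derived from a decomposition into finite cycles of absolutely continuous measures with null margins. Note that a contrast between the Kullback--Leibler divergence and its reverse under misspecification was found by \citet{Sch07} in moment condition models. It is due there to unbounded moment functions, whereas marginal constraints are bounded.

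Section~\ref{sec:prelim} introduces the conditions on $\phi$ and the two lemmas on which the proofs rely. The characterization, the expression of the derivative and the counterexamples are stated in Section~\ref{sec:diff}, and statistical consequences in Section~\ref{sec:app}. All proofs are in the appendices.

\section{Preliminaries on $\phi$-divergences and Fréchet classes}
\label{sec:prelim}

\subsection{Notation}

Let $\Xc$ and $\Yc$ be measurable spaces with probability measures $a$ and $b$, and let $\Mc$ be the set of probability measures on $\Xc\times\Yc$ with margins $a$ and $b$. A finite measure $Q$ on $\Xc\times\Yc$ is said to \emph{have a density} if $Q\ll\lambda_1\otimes\lambda_2$ for some probability measures $\lambda_1$ on $\Xc$ and $\lambda_2$ on $\Yc$. This covers all finite measures on countable spaces and all Lebesgue densities on $\R^r\times\R^s$, whatever their supports.

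We write $zQ$ for the signed measure with density $z$ with respect to $Q$, $\delta_e$ for the point mass at $e$, and $\|\cdot\|_p$ for the norm of $L^p(Q)$. For real functions, $z'\preceq z$ means that $z'$ lies between $0$ and $z$ almost everywhere. We set $0\cdot\infty=0$. The letter $C$ denotes a finite constant that may change from line to line.

\subsection{Conditions on $\phi$}

The following condition is assumed throughout.

\begin{cond}[Regularity of $\phi$]
\label{cond:reg}
The function $\phi:(0,\infty)\to\R$ is twice continuously differentiable with $\phi''>0$, the limit $\phi''(0)=\lim_{x\to0^+}\phi''(x)$ exists in $(0,\infty]$, and there is $L\ge1$ such that $\phi''(y)\le L\phi''(x)$ whenever $0<x/2\le y\le 2x$.
\end{cond}

Adding an affine function to $\phi$ does not change projections, so we normalize $\phi$ by $\phi(1)=\phi'(1)=0$. Then $\phi\ge0$. We define $\phi(0)\in(0,\infty]$ and $\phi'(0)\in[-\infty,0)$ as limits and put $\Phi=1+\phi$. The $\phi$-divergence of $P$ relative to $Q$ is
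\[
D_\phi(P\mid Q)=\int\phi\Big(\frac{dP}{dQ}\Big)\,dQ\quad\text{if }P\ll Q,\qquad D_\phi(P\mid Q)=\infty\quad\text{otherwise}.
\]
The usual definition charges the singular part of $P$ at the rate $\lim_{x\to\infty}\phi(x)/x$. The distinction will not matter: in each of our proofs, either this limit is infinite or $Q$ charges every point of a countable space.

\begin{cond}[Growth of $\phi$]
\label{cond:growth}
We have $\liminf_{x\to\infty}\phi(x)\phi''(x)>0$.
\end{cond}

All the divergences in Table~\ref{tab:phi} satisfy Condition~\ref{cond:reg}, and the first four satisfy Condition~\ref{cond:growth}. To locate the boundary, take $\phi''(x)=x^{-1}\{\log(2+x)\}^{\beta-1}$ with $\beta>0$. Then $\phi(x)$ is of order $x(\log x)^\beta$ at infinity, and Condition~\ref{cond:growth} holds exactly when $\beta\ge1/2$.

\begin{table}[t]
\centering
\caption{Classical divergences and what Theorem~\ref{thm:main} guarantees for their projections.}
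\label{tab:phi}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Divergence & $\phi''(x)\propto$ & Order of $\phi\phi''$ at $\infty$ & Differentiability\\
\hline
Kullback--Leibler & $x^{-1}$ & $\log x$ & continuous\\
Jeffreys & $x^{-1}+x^{-2}$ & $\log x$ & continuous\\
Power, $1<\gamma<2$ & $x^{\gamma-2}$ & $x^{2\gamma-2}$ & continuous\\
Pearson's $\chi^2$ & $1$ & $x^2$ & directional\\
\hline
Squared Hellinger & $x^{-3/2}$ & $x^{-1/2}$ & can fail\\
Reverse Kullback--Leibler & $x^{-2}$ & $x^{-1}$ & can fail\\
Jensen--Shannon & $x^{-1}(1+x)^{-1}$ & $x^{-1}$ & can fail\\
Neyman's $\chi^2$ & $x^{-3}$ & $x^{-2}$ & can fail\\
Vincze--Le Cam & $(1+x)^{-3}$ & $x^{-2}$ & can fail\\
\hline
\end{tabular}
\end{table}

The results of this section are proven in Appendix~\ref{proofs:prelim}. The first one collects elementary bounds.

\begin{lem}
\label{lem:phi}
For all $x,y>0$,
\begin{enumerate}[(i)]
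\item $x+x|\phi'(x)|+x^2\phi''(x)\le C\Phi(x)$;
\item $\phi''(y)\le C\max(x/y,y/x)^C\phi''(x)$.
\end{enumerate}
Under Condition~\ref{cond:growth}, we also have
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item $1/\phi''\le C\Phi$ on $[0,\infty)$, and $\phi(x)/x\to\infty$ as $x\to\infty$.
\end{enumerate}
\end{lem}

\begin{remark}
\citet{GeeKojMar24} show that $D_\phi(\cdot\mid t)$, $t\in(0,1]^m$, is strongly convex with constant $\min_i\kappa_\phi(t_i)/t_i$, where $\kappa_\phi(t_i)$ is the infimum of $\phi''$ on $(0,1/t_i)$. This constant is bounded away from zero uniformly in $m$ and $t$ if and only if $\inf_{x>0}(1+x)\phi''(x)>0$. One might expect this to be the right requirement on infinite spaces. It implies Condition~\ref{cond:growth} but is strictly stronger, since it excludes $\beta\in[1/2,1)$ in the example above.
\end{remark}

\subsection{Truncation of measures with null margins}

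Let $\Zc$ be the closed subspace of $L^1(Q)$ formed by the functions $z$ such that both margins of $zQ$ vanish. Setting $z\in\Zc$ to zero on a small set destroys this property. The next lemma says that it can be restored by removing a little more mass, without adding mass anywhere.

\begin{lem}[Truncation]
\label{lem:trunc}
Assume that $Q$ has a density. Let $z\in\Zc$ and let $(A_n)$ be measurable sets such that $\|z\1_{A_n^c}\|_1\to0$. Then there exist $z_n\in\Zc$ such that $z_n\preceq z\1_{A_n}$ and $\|z_n-z\|_1\to0$.
\end{lem}

The proof extends the classical decomposition of a circulation on a finite graph into cycles. Such a decomposition is not available for general measures \citep[Example~4.1]{Lov21}. The density is used, through the recurrence of a stationary Markov chain, to close paths in finitely many steps. Absolute continuity plays a related role in the study of limits of additive functions by \citet{BorLew92}.

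\subsection{Existence of $\phi$-projections and first-order condition}

Let $\Dc$ be the set of finite measures $Q$ that have a density and satisfy $D_\phi(P\mid Q)<\infty$ for some $P\in\Mc$. When $D_\phi(\cdot\mid Q)$ has a unique minimizer on $\Mc$, we denote it by $\Sc^*(Q)$. We then write
\[
w=\frac{d\Sc^*(Q)}{dQ},\qquad \Tc=\big\{z\in\Zc: z\ge0\text{ on }\{w=0\}\big\},\qquad \ell(z)=\int\phi'(w)z\,dQ,
\]
the last quantity being defined when $\phi'(w)z$ is integrable.

\begin{lem}[Existence and optimality]
\label{lem:foc}
Assume Condition~\ref{cond:growth} and let $Q\in\Dc$. Then $\Sc^*(Q)$ is well-defined. If $z\in\Tc$ and the positive part of $\phi'(w)z$ is integrable, then $\phi'(w)z$ is integrable and $\ell(z)\ge0$.
\end{lem}

The direction $z$ in this lemma need not be feasible: $w+tz$ may take negative values for every $t>0$. This will allow us to work without Lagrange multipliers.

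\section{On the differentiability of $\phi$-projections}
\label{sec:diff}

\subsection{Framework and characterization}

We perturb $Q$ multiplicatively, so that its null sets are preserved. All limits of measures are in total variation.

\begin{defn}[Differentiability]
\label{defn:diff}
The map $\Sc^*$ is \emph{directionally differentiable on $\Dc$} if it is well-defined on $\Dc$ and, for every $Q\in\Dc$ and every bounded measurable $g$, there is a signed measure $J[Q](g)$ such that
\begin{equation}
\label{eq:diff}
\frac{\Sc^*(e^{t_ng_n}Q)-\Sc^*(Q)}{t_n}\to J[Q](g)
\end{equation}
whenever $t_n\to0^+$ and $g_n\to g$ uniformly. It is \emph{continuously differentiable on $\Dc$} if, in addition, each $J[Q]$ is linear and $J[e^{f_n}Q](g_n)\to J[Q](g)$ whenever $f_n\to0$ and $g_n\to g$ uniformly.
\end{defn}

The first notion is Hadamard directional differentiability. For strictly positive finite tables, the second is ordinary continuous differentiability. If $Q$ is a probability measure and $Q(\{e\})>0$, the \emph{influence function} at $e$ is
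\begin{equation}
\label{eq:IF}
\mathrm{IF}(e,Q)=\lim_{\epsilon\to0^+}\frac{\Sc^*\big((1-\epsilon)Q+\epsilon\delta_e\big)-\Sc^*(Q)}{\epsilon},
\end{equation}
provided that the limit exists. Our main result is the following.

\begin{thm}[Characterization]
\label{thm:main}
Under Condition~\ref{cond:reg}, the following are equivalent:
\begin{enumerate}[(i)]
\item Condition~\ref{cond:growth} holds.
\item For all $\Xc$, $\Yc$, $a$ and $b$, the map $\Sc^*$ is directionally differentiable on $\Dc$.
\item For $\Xc=\{1,2\}$, $\Yc=\N_0$ and all $a$ and $b$, the influence function exists at every cell for every strictly positive probability measure $Q\in\Dc$.
\end{enumerate}
Moreover, $\Sc^*$ is continuously differentiable on $\Dc$ for all $\Xc$, $\Yc$, $a$ and $b$ if and only if Condition~\ref{cond:growth} holds and $\phi''(0)=\infty$.
\end{thm}

It follows from the more precise statements of the next two subsections, as verified at the end of Appendix~\ref{proofs:neg}.

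\subsection{The case of $\phi$ satisfying the growth condition}
\label{sec:pos}

Assume Condition~\ref{cond:growth} and fix $Q\in\Dc$. Let $\Hc$ be the Hilbert space of functions $z$ such that
\[
\|z\|_\Hc^2=\int\phi''(w)z^2\,dQ<\infty.
\]
Its elements vanish where $\phi''(w)=\infty$. By Lemma~\ref{lem:phi}~(iii), the function $\sigma=\phi''(w)^{-1/2}$ is in $L^2(Q)$, so that $\|z\|_1\le\|\sigma\|_2\|z\|_\Hc$. Consider the convex cone
\[
\Kc_0=\{z\in\Tc\cap\Hc:\phi'(w)z\in L^1(Q),\ \ell(z)=0\}.
\]
Let $\Kc$ be its closure in $\Hc$ and let $\Pi$ be the metric projection of $\Hc$ on $\Kc$. Finally, let $\Gc$ be the set of measurable $G\ge0$ such that $\int e^{cG}\Phi(w)\,dQ<\infty$ for some $c>0$. It contains all nonnegative constants, so the next theorem covers the perturbations of Definition~\ref{defn:diff} as well as unbounded ones.

\begin{thm}[Derivative of $\Sc^*$]
\label{thm:deriv}
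Assume Condition~\ref{cond:growth} and let $Q\in\Dc$. Let $t_n\to0^+$ and let $g_n\to g$ in $Q$-measure, with $|g_n|\le G$ for some $G\in\Gc$. Then $e^{t_ng_n}Q\in\Dc$ for large $n$, $wg\in\Hc$, and~\eqref{eq:diff} holds with
\begin{equation}
\label{eq:J}
J[Q](g)=\Pi(wg)\,Q.
\end{equation}
\end{thm}

\begin{thm}[Continuity of the derivative]
\label{thm:C1}
Assume Condition~\ref{cond:growth} and $\phi''(0)=\infty$. Then $\Kc=\Zc\cap\Hc$ for every $Q\in\Dc$, so that $\Pi$ is an orthogonal projection, and $\Sc^*$ is continuously differentiable on $\Dc$.
\end{thm}

Both theorems are proven in Appendix~\ref{proofs:pos}. For a finite table with $w>0$, writing $\Pi$ in a basis of $\Zc$ gives back the Jacobian matrix of \citet{GeeKojMar24}. Even for finite tables, the theorems dispense with their assumption that the projection has full support.

\begin{remark}
\label{rem:KL}
For the Kullback--Leibler divergence, let $P=\Sc^*(Q)$ and let $\Nc$ be the space of $f\in L^2(P)$ such that $fP$ has null margins. Since $\|wf\|_\Hc^2=\int f^2dP$, formula~\eqref{eq:J} becomes
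\[
J[Q](g)=\tilde gP,
\]
where $\tilde g$ is the orthogonal projection of $g$ on $\Nc$ in $L^2(P)$. In other words, $\tilde g$ is the residual of the additive regression of $g$ on the two coordinates under $P$. The formula holds even if the maximal correlation of $P$ equals one.
\end{remark}

\subsection{The case of $\phi$ violating the growth condition}
\label{sec:neg}

Without Condition~\ref{cond:growth}, differentiability already fails for a binary variable paired with a count variable. The next result and Proposition~\ref{prop:three} below are proven in Appendix~\ref{proofs:neg}.

\begin{thm}[Non-existence of the influence function]
\label{thm:neg}
Assume that Condition~\ref{cond:growth} fails. Let $\Xc=\{1,2\}$, $\Yc=\N_0$ and $e=(1,0)$. There exist strictly positive $a$ and $b$ and a strictly positive probability measure $Q\in\Dc$ with the following properties. The projection $P_\epsilon=\Sc^*((1-\epsilon)Q+\epsilon\delta_e)$ is well-defined for all $\epsilon\in[0,1/2]$, $P_0$ is strictly positive, and $\{P_\epsilon(\{e\})-P_0(\{e\})\}/\epsilon$ stays bounded but has no limit as $\epsilon\to0^+$.
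\end{thm}

The mechanism is as follows. Mass gained by the cell $e$ must be given up by the first row in other columns. When $\phi\phi''$ takes small values, one can build a column that resists very small transfers between its two cells but offers almost no resistance to transfers comparable to its total mass. A sequence of such columns with widely separated masses makes the difference quotient oscillate.

\subsection{The case of three margins or of a singular input}
\label{sec:three}

We now show that Theorem~\ref{thm:C1} relies on both the number of margins and the existence of a density. In the two examples below, $Q$ belongs to the class on which one projects, a situation in which every $\phi$ gives a differentiable projection for strictly positive finite tables.

\begin{prop}
\label{prop:three}
Assume Condition~\ref{cond:growth}. There exist a probability measure $Q$ and a set $O$ such that the $\phi$-projection of $(1+t\1_O)Q$ on the Fréchet class containing $Q$ is not differentiable in $t$ at $0$, in each of the following settings:
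\begin{enumerate}[(i)]
\item $Q$ is strictly positive on $\N_0^3$ and its three univariate margins are fixed;
\item $Q$ is carried by the graphs of two maps of $(0,1]$ into itself and its two margins are fixed.
\end{enumerate}
\end{prop}

If Condition~\ref{cond:growth} fails, appending a degenerate third variable in Theorem~\ref{thm:neg} gives a counterexample with three margins. Hence no $\phi$ satisfying Condition~\ref{cond:reg} has projections on trivariate Fréchet classes that are always differentiable.

\section{Applications to $\phi$-projection estimators}
\label{sec:app}

None of the results of this section requires $Q\in\Mc$. They are proven in Appendix~\ref{proofs:app}.

\subsection{Influence functions and parametric inputs}

\begin{cor}
\label{cor:IF}
Assume Condition~\ref{cond:growth} and let $Q\in\Dc$ be a probability measure.
\begin{enumerate}[(i)]
\item If $Q(\{e\})>0$, then $\mathrm{IF}(e,Q)=J[Q]\big(\1_{\{e\}}/Q(\{e\})-1\big)$.
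\item Let $Q_\theta=e^{f_\theta}Q$ for $\theta$ near $\theta_0\in\R^k$. Assume that $|f_\theta|\le G\|\theta-\theta_0\|$ for some $G\in\Gc$ and that, $Q$-almost everywhere, $\theta\mapsto f_\theta$ is differentiable at $\theta_0$ with gradient $\dot f$. If $\sqrt n(\theta_n-\theta_0)$ converges weakly to a random vector $Z$, then $\sqrt n\{\Sc^*(Q_{\theta_n})-\Sc^*(Q)\}$ converges weakly to $J[Q](Z^\top\dot f)$ for the total variation norm.
\end{enumerate}
\end{cor}

Part (ii) describes what happens when a fitted dependence model is combined with prescribed margins. The limit is Gaussian if $Z$ is Gaussian and $\phi''(0)=\infty$.

\subsection{Asymptotics of $I$-projections of infinite contingency tables}

In this subsection, $\Xc$ and $\Yc$ are countable, $a$ and $b$ are strictly positive and $D_\phi$ is the Kullback--Leibler divergence. Measures are identified with arrays indexed by cells $e,f\in\Xc\times\Yc$. Let $q\in\Dc$ be strictly positive, $p=\Sc^*(q)$ and $w=p/q$. Let $h_e$ be the residual $\tilde g$ of Remark~\ref{rem:KL} for $g=\1_{\{e\}}$. The derivative of $\Sc^*$ at $q$ in the additive direction $d=gq$ is then the array
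\[
(\mathsf Jd)_e=\sum_f h_e(f)\,w_fd_f.
\]
An empirical table has infinitely many empty cells, so Theorem~\ref{thm:deriv} does not apply to it directly. We therefore complement that theorem with a bound on the remainder, whose constant depends neither on the size of the table nor on its entries. Let $\psi(x)=x-1-\log x$, which is nonnegative and quadratic near $1$.

\begin{prop}[Second-order bound]
\label{prop:second}
We have $|h_e|\le1$ for all $e$. If $q'\in\Dc$ is strictly positive and $\Delta=\sum_fp_f\psi(q'_f/q_f)$ is finite, then
\[
\sup_e\big|\Sc^*(q')_e-\Sc^*(q)_e-\{\mathsf J(q'-q)\}_e\big|\le2\Delta.
\]
\end{prop}

Assume now that $q$ is a probability array and let $q_n$ be the empirical array of $n$ independent observations from $q$. As $q_n$ may have no $I$-projection, we add one pseudo-observation, following \citet{KojMar24}. Specifically, with $\rho=a\otimes b$, we estimate $p$ by $p_n=\Sc^*(q_n+\rho/n)$.

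\begin{thm}[Central limit theorem]
\label{thm:CLT}
Assume that
\begin{equation}
\label{eq:sum}
\sum_fp_f\Big\{\frac{1+\log(1/\rho_f)}{\sqrt{q_f}}+\frac{\rho_f}{q_f}\Big\}<\infty.
\end{equation}
Then $\sqrt n(p_n-p)=\mathsf J\sqrt n(q_n-q)+o_{\mathbb P}(1)$ in the supremum norm. For that norm, $\sqrt n(p_n-p)$ converges weakly to a centered Gaussian array with covariances $\sum_fq_fw_f^2h_e(f)h_{e'}(f)$.
\end{thm}

When $q\in\Mc$, condition~\eqref{eq:sum} differs only by the logarithmic factor from the Borisov--Durst condition $\sum_f\sqrt{q_f}<\infty$ for the weak convergence of $\sqrt n(q_n-q)$ in $\ell^1$ \citep[see][]{Dud14}. In general, it can often be checked without knowing $p$, since $p_{ij}\le\min(a_i,b_j)$.

For example, let $q$ be a bivariate Poisson distribution with three positive parameters and let $a$ and $b$ be any Poisson distributions. With $m=\max(i,j)$, we have $q_{ij}\ge C^{-m-1}/m!$, $\max(p_{ij},\rho_{ij})\le C^m/m!$ and $\log(1/\rho_{ij})\le C(1+m^2)$. Hence $D_\phi(\rho\mid q)<\infty$ and~\eqref{eq:sum} holds, although the odds ratios of $q$ are unbounded.

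\appendix

\section{Proofs of the results of Section~\ref{sec:prelim}}
\label{proofs:prelim}

\begin{proof}[\bf Proof of Lemma~\ref{lem:phi}]
Convexity gives $\phi(x)\ge\phi(2)(x-1)$ for $x\ge2$, hence $x\le C\Phi(x)$. In $\phi(x)=\int_1^x(x-s)\phi''(s)\,ds$, keep only $s\in[x/2,x]$ if $x\ge2$, and only $s\in[x,2x]$ if $x\le1/2$. This gives $x^2\phi''(x)\le8L\phi(x)$ outside $[1/2,2]$, and $x^2\phi''(x)$ is bounded on that interval. Taylor's formula applied to $\phi(x\pm x/2)\ge0$ gives $x|\phi'(x)|/2\le\phi(x)+Lx^2\phi''(x)/8$. This proves (i). Iterating Condition~\ref{cond:reg} gives (ii).

Under Condition~\ref{cond:growth}, the positive continuous function $\Phi\phi''$ is bounded away from zero near $0$ and near $\infty$, hence everywhere. If $\phi'$ were bounded above, we would obtain $\phi''(x)\ge1/(Cx)$ for large $x$, a contradiction. So $\phi'(x)\to\infty$, which completes the proof of (iii).
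\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:trunc}]
After multiplying all functions by a density of $Q$, we may assume that $Q=\lambda=\lambda_1\otimes\lambda_2$. Call $\zeta\in\Zc$ \emph{repairable} if there is a constant $c$ such that, for every measurable $A$, some $\zeta^A\in\Zc$ satisfies
\[
\zeta^A\preceq\zeta\1_A\qquad\text{and}\qquad\|\zeta-\zeta^A\|_1\le c\|\zeta\1_{A^c}\|_1.
\]

\emph{Step 1: existence of cycles.} Let $z\in\Zc$ be nonzero. We claim that, for some $k$ and some $\gamma>0$, the set
\[
\Gamma=\{(x_1,y_1,\dots,x_k,y_k):z(x_i,y_i)\ge\gamma,\ z(x_{i+1},y_i)\le-\gamma\text{ for all }i\},\qquad x_{k+1}=x_1,
\]
has positive $\lambda^{\otimes k}$-measure. We may normalize $z$ so that $z^+\lambda$ and $z^-\lambda$ are probability measures. They have the same margins, say $\pi=\alpha\lambda_1$ and $\beta\lambda_2$. With quotients set to zero when the denominator vanishes, define
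\[
K_1(x,x')=\int\frac{z^+(x,y)z^-(x',y)}{\alpha(x)\beta(y)\alpha(x')}\,\lambda_2(dy),\qquad K_{n+1}(x,x')=\int K_1(x,u)K_n(u,x')\,\pi(du).
\]
Each $K_n$ is the density, with respect to $\pi\otimes\pi$, of a probability measure both of whose margins are $\pi$. Let $R(x)=\{u:\sum_nK_n(x,u)>0\}$ and $r(x)=\pi(R(x))$. Note that $r>0$ $\pi$-almost everywhere.

Fix $x$. If $v\notin R(x)$, then $\int K_n(x,u)K_l(u,v)\,\pi(du)=K_{n+l}(x,v)=0$ for all $n$ and $l$, so that $v\notin R(u)$ for almost every $u\in R(x)$. By Fubini's theorem,
\[
\pi\big(R(u)\setminus R(x)\big)=0,\quad\text{and thus}\quad r(u)\le r(x),\qquad\text{for almost every }u\in R(x).
\]
On the other hand, $\iint\{r(x)-r(u)\}K_n(x,u)\,\pi(dx)\pi(du)=0$ for all $n$, since the two margins agree. We can therefore choose $x$ with $r(x)>0$ such that $r(u)=r(x)$ for almost every $u\in R(x)$. For almost all such $u$, the sets $R(u)$ and $R(x)$ differ by a null set. Hence $\sum_nK_n>0$ almost everywhere on $R(x)\times R(x)$, and $\iint K_n(u,v)K_l(v,u)\,\pi(du)\pi(dv)>0$ for some $n$ and $l$. Expanding the kernels shows that $\prod_{i=1}^kz^+(x_i,y_i)z^-(x_{i+1},y_i)>0$ on a set of positive measure for $k=n+l$. The claim follows on taking $\gamma$ small.

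\emph{Step 2: for every nonzero $z\in\Zc$, there is a nonzero repairable $\zeta\preceq z$.} For measurable $F\subset\Gamma$, consider the signed measure
\[
\frac\gamma k\int_F\sum_{i=1}^k\big\{\delta_{(x_i,y_i)}-\delta_{(x_{i+1},y_i)}\big\}\,d\lambda^{\otimes k}.
\]
Its margins vanish. Each of the $2k$ pairs in this expression has law $\lambda$ under $\lambda^{\otimes k}$, so the measure has a density $\zeta_F$ bounded by $\gamma$ in absolute value. The positive terms are carried by $\{z\ge\gamma\}$ and the negative ones by $\{z\le-\gamma\}$, so that no cancellation occurs. With $\zeta=\zeta_\Gamma\ne0$, we thus have
\[
\zeta_F\preceq\zeta\preceq z\qquad\text{and}\qquad\|\zeta-\zeta_F\|_1=2\gamma\lambda^{\otimes k}(\Gamma\setminus F).
\]
Given $A$, let $F$ be the set of points of $\Gamma$ whose $2k$ pairs all lie in $A$. Then $\zeta_F$ vanishes outside $A$, and the union bound gives $(\gamma/k)\lambda^{\otimes k}(\Gamma\setminus F)\le\|\zeta\1_{A^c}\|_1$. So $\zeta$ is repairable with $c=2k$.

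\emph{Step 3: exhaustion.} Let $z^{(0)}=z$. Given $z^{(j-1)}$, choose a repairable $\zeta_j\preceq z^{(j-1)}$ whose norm is at least half the supremum of the norms of all such functions, and let $z^{(j)}=z^{(j-1)}-\zeta_j$. Then $\sum_j|\zeta_j|\le|z|$, and $z^{(j)}$ converges to some $z^{(\infty)}\in\Zc$ with $z^{(\infty)}\preceq z^{(j)}$ for all $j$. Any repairable $\zeta\preceq z^{(\infty)}$ satisfies $\|\zeta\|_1\le2\|\zeta_j\|_1$ for all $j$ and is therefore zero. By Step~2, $z^{(\infty)}=0$, that is, $z=\sum_j\zeta_j$. The functions $z_n=\sum_j\zeta_j^{A_n}$ belong to $\Zc$ and satisfy $z_n\preceq z\1_{A_n}$. They converge to $z$ by dominated convergence in $j$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:foc}]
The densities of the elements of $\Mc$ dominated by $Q$ form a closed convex subset of $L^1(Q)$. The functional $v\mapsto\int\phi(v)\,dQ$ is lower semicontinuous by Fatou's lemma and strictly convex where finite. Its sublevel sets are uniformly integrable by Lemma~\ref{lem:phi}~(iii), hence weakly compact by the Dunford--Pettis theorem. So there is a unique minimizer.

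Apply Lemma~\ref{lem:trunc} to $z$ with $A_n=\{|z|\le n\}\cap\{w=0\text{ or }1/n\le w\le n\}$, and fix $n$. For $0<s\le1/(2n^2)$, we have $(w+sz_n)Q\in\Mc$, so the quotient $\{\phi(w+sz_n)-\phi(w)\}/s$ has a nonnegative integral. It is bounded above and decreases to $\phi'(w)z_n$ as $s\downarrow0$. By monotone convergence,
\[
\int\{\phi'(w)z_n\}^-dQ\le\int\{\phi'(w)z_n\}^+dQ\le\int\{\phi'(w)z\}^+dQ.
\]
We conclude by Fatou's lemma along a subsequence on which $z_n\to z$ almost everywhere.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:pos}}
\label{proofs:pos}

Both proofs end with the following Hilbert space argument.

\begin{lem}
\label{lem:close}
Let $v\in\Hc$ and $z_n=v_n+\sigma_nu_n$, where $v_n\to v$ in $L^1(Q)$, $\sigma_n\to\sigma$ in $L^2(Q)$ and $\limsup_n\|u_n\|_2\le\|\Pi v-v\|_\Hc$. Assume that every $z\in\Hc$ which is the weak limit in $L^1(Q)$ of a subsequence of $(z_n)$ belongs to $\Kc$. Then $z_n\to\Pi v$ in $L^1(Q)$.
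\end{lem}

\begin{proof}
Any subsequence has a further subsequence along which $u_n$ converges weakly in $L^2(Q)$ to some $u$. Then $z_n$ converges weakly in $L^1(Q)$ to $z=v+\sigma u$, and
\[
\|z-v\|_\Hc\le\|u\|_2\le\limsup_n\|u_n\|_2\le\|\Pi v-v\|_\Hc.
\]
Hence $z\in\Kc$, so $z=\Pi v$ and these inequalities are equalities. It follows that $u_n\to u$ in $L^2(Q)$, and thus $z_n\to\Pi v$ in $L^1(Q)$, along the subsequence.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:deriv}]
For $x,y\ge0$, let
\[
m(y,x)=2\int_0^1(1-s)\,\phi''\big(x+s(y-x)\big)\,ds\in(0,\infty].
\]
If $\phi'(x)$ is finite or $y=x$, Taylor's formula reads $\phi(y)=\phi(x)+\phi'(x)(y-x)+m(y,x)(y-x)^2/2$. Since $m(y,x)$ is an average of $\phi''$ between $x$ and $y$, it tends to $\phi''(x)$ as $y\to x$. For the same reason, Lemma~\ref{lem:phi}~(iii) and the convexity of $\Phi$ give
\begin{equation}
\label{eq:m}
1/m(y,x)\le C\{\Phi(x)+\Phi(y)\}.
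\end{equation}

Let $r_n=e^{t_ng_n}$, $Q_n=r_nQ$ and $k_n=(r_n-1)/t_n$. Then $k_n\to g$ in measure and $|k_n|\le Ge^{t_nG}$. The elements of $\Mc$ dominated by $Q_n$ are the measures $(w+t_nz)Q$ with $z\in\Zc$ and $w+t_nz\ge0$. Such a measure has density $y=(w+t_nz)/r_n$ with respect to $Q_n$, and $y-w=t_n(z-wk_n)/r_n$. Therefore, wherever $\phi'(w)z>-\infty$,
\begin{equation}
\label{eq:expand}
r_n\phi(y)=c_n+t_n\phi'(w)z+\frac{t_n^2}2E_n(z),
\end{equation}
where
\[
c_n=r_n\phi(w)-t_nk_nw\phi'(w)\qquad\text{and}\qquad E_n(z)=\frac{m(y,w)}{r_n}(z-wk_n)^2.
\]
Let $c>0$ be such that $U=e^{cG}\Phi(w)$ is integrable. By Lemma~\ref{lem:phi}~(i) and (ii), for large $n$, each of
\[
r_n\Phi(w),\qquad |k_n|\Phi(w),\qquad\phi''(w)w^2G^2\qquad\text{and}\qquad E_n(0)
\]
is at most $CU$. Hence $wg\in\Hc$, while $wk_n\to wg$ and $c_n\to\phi(w)$ in $L^1(Q)$. Taking $z=0$ in~\eqref{eq:expand} shows that $Q_n\in\Dc$. Write
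\[
\Sc^*(Q_n)=w_nQ_n=(w+t_nz_n)Q.
\]
Then $z_n\in\Tc$, and we must show that $z_n\to\Pi(wg)$ in $L^1(Q)$. We verify the assumptions of Lemma~\ref{lem:close} with $v=wg$ and $v_n=wk_n$.

\emph{Step 1: decomposition of $z_n$.} By~\eqref{eq:expand}, $t_n\phi'(w)z_n\le r_n\phi(w_n)-c_n$, and the right-hand side is integrable. Lemma~\ref{lem:foc} shows that $\phi'(w)z_n$ is integrable and $\ell(z_n)\ge0$. The optimality of $z_n$ then gives
\begin{equation}
\label{eq:compare}
\int E_n(z_n)\,dQ+\frac2{t_n}\ell(z_n)\le\int E_n(z)\,dQ
\end{equation}
for every $z\in\Zc$ with $w+t_nz\ge0$ and $\ell(z)=0$. Taking $z=0$ and using~\eqref{eq:expand} again, we obtain
\begin{equation}
\label{eq:apriori}
\int E_n(z_n)\,dQ=O(1),\qquad\ell(z_n)\to0,\qquad\int r_n\phi(w_n)\,dQ\to\int\phi(w)\,dQ.
\end{equation}
Since $E_n(z_n)$ is finite almost everywhere, we can write
\[
z_n=wk_n+\sigma_nu_n,\qquad\sigma_n=\{r_n/m(w_n,w)\}^{1/2},\qquad u_n^2=E_n(z_n).
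\]
By~\eqref{eq:m}, $\sigma_n^2\le Cr_n\{\Phi(w)+\Phi(w_n)\}$. Thus $(\sigma_n)$ and $(u_n)$ are bounded in $L^2(Q)$, $(z_n)$ is bounded in $L^1(Q)$, and $w_n\to w$ in measure. Scheffé's lemma and~\eqref{eq:apriori} now give $r_n\phi(w_n)\to\phi(w)$ in $L^1(Q)$. So $(\sigma_n^2)$ is uniformly integrable. As $\sigma_n\to\sigma$ in measure, we get $\sigma_n\to\sigma$ in $L^2(Q)$.

\emph{Step 2: bound on $u_n$.} Fix $z\in\Kc_0$ and let
\[
A_n=\{t_nG\le1/4\}\cap\big(\{t_n|z|\le w/4\}\cup\{w=0,\ t_nz\le1/2\}\big).
\]
Then $\1_{A_n}\to1$ almost everywhere, and Lemma~\ref{lem:trunc} provides $\zeta_n\in\Zc$ with $\zeta_n\preceq z\1_{A_n}$ and $\zeta_n\to z$ in $L^1(Q)$. Clearly $w+t_n\zeta_n\ge0$. Both $\zeta_n$ and $z-\zeta_n$ are in $\Tc$. By Lemma~\ref{lem:foc}, $\ell(\zeta_n)$ and $\ell(z-\zeta_n)$ are nonnegative, and their sum is $\ell(z)=0$. Hence $\ell(\zeta_n)=0$, and $\zeta_n$ can be used in~\eqref{eq:compare}.

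Where $\zeta_n=0$, we have $E_n(\zeta_n)=E_n(0)\le CU$. Where $\zeta_n\ne0$, let $y=(w+t_n\zeta_n)/r_n$. If $w>0$, then $w/2\le y\le2w$. If $w=0$, then $y\le1$, and $\phi''(0)<\infty$ because $z\in\Hc$. In both cases $m(y,w)\le C\phi''(w)$, so that $E_n(\zeta_n)\le C\phi''(w)(z^2+w^2G^2)$. Moreover, $E_n(\zeta_n)\to\phi''(w)(z-wg)^2$ in measure, both sides being zero where $\phi''(w)=\infty$. Dominated convergence and~\eqref{eq:compare} give $\limsup_n\|u_n\|_2\le\|z-wg\|_\Hc$. Taking the infimum over $z\in\Kc_0$,
\[
\limsup_n\|u_n\|_2\le\|\Pi(wg)-wg\|_\Hc.
\]

\emph{Step 3: weak limits belong to $\Kc$.} Let $z\in\Hc$ be the weak limit in $L^1(Q)$ of a subsequence of $(z_n)$. By Mazur's lemma, there are convex combinations $\bar z_n$ of $z_n,z_{n+1},\dots$ such that $\bar z_n\to z$ in $L^1(Q)$. We have $\bar z_n\in\Tc$, $z\in\Tc$ and, by~\eqref{eq:apriori}, $\ell(\bar z_n)\to0$.

Let $j\in\N$ and let $\zeta\in\Zc$ satisfy $\zeta\preceq z\1_{\{|\phi'(w)|\le j\}}$. We show that $\zeta\in\Kc_0$. With $A_n=\{|\bar z_n-z|\le|z|/2\}$, we have $\|\zeta\1_{A_n^c}\|_1\le2\|\bar z_n-z\|_1\to0$. Lemma~\ref{lem:trunc} gives $\zeta_n\in\Zc$ with $\zeta_n\preceq\zeta\1_{A_n}$ and $\zeta_n\to\zeta$ in $L^1(Q)$. Then $\zeta_n/2\preceq\bar z_n$, so $\bar z_n-\zeta_n/2\in\Tc$, and Lemma~\ref{lem:foc} yields
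\[
0\le\ell(\zeta_n)\le2\ell(\bar z_n)\to0.
\]
Since $|\ell(\zeta_n)-\ell(\zeta)|\le j\|\zeta_n-\zeta\|_1$, we get $\ell(\zeta)=0$, that is, $\zeta\in\Kc_0$.

Finally, $\phi'(0)=-\infty$ implies $\phi''(0)=\infty$, so $z$ vanishes where $\phi'(w)$ is infinite. By Lemma~\ref{lem:trunc}, $z$ is the limit in $L^1(Q)$ of functions $\zeta$ as above, with $j\to\infty$. They are dominated by $|z|$, so they also converge in $\Hc$. Hence $z\in\Kc$, and Lemma~\ref{lem:close} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:C1}]
The space $\Zc\cap\Hc$ is closed in $\Hc$ and thus contains $\Kc$. Conversely, any $z\in\Zc\cap\Hc$ vanishes on $\{w=0\}$. As just seen, it is a limit in $\Hc$ of functions $\zeta\in\Zc$ with $\zeta\preceq z\1_{\{|\phi'(w)|\le j\}}$. Both $\zeta$ and $-\zeta$ are in $\Tc$, so $\ell(\zeta)=0$ by Lemma~\ref{lem:foc}. Hence $\Kc=\Zc\cap\Hc$ and $J[Q]$ is linear.

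Let $f_n\to0$ and $g_n\to g$ uniformly, with $g$ bounded. Put $r_n=e^{f_n}$, $Q_n=r_nQ$ and $\Sc^*(Q_n)=w_nQ_n$. Step~1 of the previous proof, applied with $t_n=\sup|f_n|^{1/2}+1/n$ and directions $f_n/t_n$, shows that $w_n\to w$ in measure and that $(\Phi(w_n))$ is uniformly integrable. By~\eqref{eq:J} at $Q_n$, we have $J[Q_n](g_n)=z_nQ$, where $z_n$ minimizes over $\Zc$ the $Q$-integral of
\[
F_n(z)=\frac{\phi''(w_n)}{r_n}(z-v_n)^2,\qquad v_n=r_nw_ng_n.
\]
Write $z_n=v_n+\sigma_nu_n$ with $\sigma_n=\{r_n/\phi''(w_n)\}^{1/2}$ and $u_n^2=F_n(z_n)$. By Lemma~\ref{lem:phi}, $|v_n|+\sigma_n^2\le C\Phi(w_n)$, so $v_n\to wg$ in $L^1(Q)$ and $\sigma_n\to\sigma$ in $L^2(Q)$.

Let $z=\Pi(wg)$, and let $\zeta_n$ be given by Lemma~\ref{lem:trunc} for $z$ and $A_n=\{\phi''(w_n)\le2\phi''(w)\}$. Then $F_n(\zeta_n)\le C\{\phi''(w)z^2+\Phi(w_n)\}$, which is uniformly integrable. On $\{w>0\}$, $F_n(\zeta_n)\to\phi''(w)(z-wg)^2$ in measure. On $\{w=0\}$, we have $F_n(\zeta_n)\le Cw_n^2\phi''(w_n)$. If this set is not null, then $\int_0^1s\phi''(s)\,ds=\phi(0)<\infty$, so that $x^2\phi''(x)\le L\int_x^{2x}s\phi''(s)\,ds\to0$ as $x\to0$. Thus $F_n(\zeta_n)\to0$ in measure on $\{w=0\}$. It follows that
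\[
\limsup_n\|u_n\|_2^2\le\lim_n\int F_n(\zeta_n)\,dQ=\|\Pi(wg)-wg\|_\Hc^2.
\]
Since $\Zc$ is weakly closed and $\Kc=\Zc\cap\Hc$, Lemma~\ref{lem:close} gives $z_n\to\Pi(wg)$ in $L^1(Q)$.
\end{proof}

\section{Proofs of the remaining results of Section~\ref{sec:diff}}
\label{proofs:neg}

\begin{proof}[\bf Proof of Theorem~\ref{thm:neg}]
\emph{Step 1: choice of density ratios.} Let $\chi=\phi\phi''$ and $\theta\in(0,1)$. We claim that there are points $x\ge2$, with $\chi(x)$ arbitrarily small, such that
\begin{equation}
\label{eq:window}
y\phi''(y)\le x\phi''(x),\qquad y\in[x,x/\theta].
\end{equation}
Since $\phi$ increases on $[1,\infty)$, Lemma~\ref{lem:phi}~(ii) provides $c\in(0,1]$ such that $\chi(y)\ge c\chi(x)$ for $2\le x\le y\le x/\theta$. Let $0<\kappa<\chi(2)$. As Condition~\ref{cond:growth} fails, $\chi(x')<c\kappa$ for some $x'>2$. Let $x$ be the largest point of $[2,x']$ with $\chi(x)=\kappa$. Then $x'>x/\theta$ and $\chi\le\kappa$ on $[x,x']$. This implies~\eqref{eq:window}, because $\phi(y)/y$ increases on $[1,\infty)$.

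\emph{Step 2: the table.} For $j\ge1$, choose $\theta_j\in(0,1/4]$ so small that $\Lambda_j=L+\log(1/\theta_j)$ satisfies $4j^2L^2\Lambda_j\theta_j\le2^{-j}$. Take $x_j\ge2$ satisfying~\eqref{eq:window} with $\theta=\theta_j$, and set
\[
b_j=4j^2\Lambda_j\,x_j\phi''(x_j).
\]
We have $b_j\phi(2)/2\le b_j\phi(x_j)/x_j=4j^2\Lambda_j\chi(x_j)$. By Step~1, the $x_j$ can thus be chosen successively so that
\begin{equation}
\label{eq:scales}
b_j\phi(x_j)/x_j\le2^{-j},\qquad b_1\le1/4,\qquad b_{j+1}\le b_j\theta_j/(2j).
\end{equation}
Let $b_0=1-\sum_{j\ge1}b_j$, $q_0=1-\sum_{j\ge1}b_j/x_j$, $x_0=b_0/q_0$ and $\theta_0=1/2$. For $j\ge0$, let column $j$ of $P$ be $(b_j(1-\theta_j),\,b_j\theta_j)$, and let column $j$ of $Q$ be this vector divided by $x_j$. Both $P$ and $Q$ are strictly positive probability measures. Let $\Mc$ be the Fréchet class of $P$. By~\eqref{eq:scales}, $D_\phi(P\mid Q)<\infty$. By Jensen's inequality in each column, $P=\Sc^*(Q)$.

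\emph{Step 3: response of the columns $j\ge1$.} Let $\epsilon\in(0,1/2]$, $Q_\epsilon=(1-\epsilon)Q+\epsilon\delta_e$ and $\xi_j=x_j/(1-\epsilon)\in[x_j,2x_j]$. Taylor's formula and Lemma~\ref{lem:phi}~(i) give $\phi(\xi_j)\le C\Phi(x_j)$, so that $D_\phi(P\mid Q_\epsilon)<\infty$. Every element of $\Mc$ is obtained from $P$ by moving a mass $y_j\in[-b_j\theta_j,b_j(1-\theta_j)]$ from row 1 to row 2 in each column $j\ge1$, and the mass $\eta=\sum_{j\ge1}y_j$ from row 2 to row 1 in column 0. Its divergence relative to $Q_\epsilon$ is a sum $V_0(\eta)+\sum_{j\ge1}V_j(y_j)$ of strictly convex column contributions, with
\[
V_j'(y)=\phi'\Big(\xi_j\Big\{1+\frac y{b_j\theta_j}\Big\}\Big)-\phi'\Big(\xi_j\Big\{1-\frac y{b_j(1-\theta_j)}\Big\}\Big),\qquad j\ge1.
\]
Since $\phi''\ge L^{-2}\phi''(x_j)$ on $[x_j,4x_j]$,
\[
V_j'(y)\ge\frac{x_j\phi''(x_j)}{L^2b_j\theta_j}\,y\ge2^jy,\qquad 0\le y\le b_j\theta_j.
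\]
On the other hand, by $\theta_j\le1/4$ and~\eqref{eq:window},
\[
V_j'(b_j/4)\le\int_{x_j/2}^{x_j/\theta_j}\phi''(s)\,ds\le\Lambda_jx_j\phi''(x_j)=\frac{b_j}{4j^2}.
\]
For $\tau\ge0$, let $y_j(\tau)$ be the minimizer of $V_j(y)-\tau y$. It is continuous and nondecreasing in $\tau$, vanishes at $\tau=0$ and is at most $b_j$. The last two displays show that, whatever $\epsilon$,
\begin{equation}
\label{eq:response}
y_j(\tau)\le2^{-j}\tau\quad\text{if }\tau\le b_j\theta_j,\qquad y_j(\tau)\ge\frac{b_j}4\quad\text{if }\tau\ge\frac{b_j}{4j^2}.
\end{equation}

\emph{Step 4: the projection of $Q_\epsilon$.} In column 0,
\[
-V_0'(\eta)=\phi'\Big(\frac{b_0/2-\eta}{(1-\epsilon)q_0/2}\Big)-\phi'\Big(\frac{b_0/2+\eta}{(1-\epsilon)q_0/2+\epsilon}\Big).
\]
This function is decreasing and vanishes at $\bar\eta_\epsilon=b_0\epsilon/[2\{(1-\epsilon)q_0+\epsilon\}]$. By the intermediate value theorem, there is $\eta_\epsilon\in[0,\bar\eta_\epsilon]$ such that
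\[
\eta_\epsilon=\sum_{j\ge1}y_j(\tau_\epsilon),\qquad\text{where }\tau_\epsilon=-V_0'(\eta_\epsilon)\ge0.
\]
The corresponding element of $\Mc$ minimizes each term of $V_0(\eta)+\tau_\epsilon\eta+\sum_{j\ge1}\{V_j(y_j)-\tau_\epsilon y_j\}$, an expression which equals the divergence on $\Mc$. It is therefore the unique projection $P_\epsilon$, and $P_\epsilon(\{e\})-P(\{e\})=\eta_\epsilon$. As $\epsilon\to0$, we have $\bar\eta_\epsilon/\epsilon\to x_0/2$ and, by the mean value theorem,
\begin{equation}
\label{eq:tau}
\tau_\epsilon=\{4\phi''(x_0)/q_0+o(1)\}(\bar\eta_\epsilon-\eta_\epsilon).
\end{equation}

\emph{Step 5: oscillation.} The quotient $\eta_\epsilon/\epsilon$ is bounded. Suppose that it converges to some $d$, necessarily in $[0,x_0/2]$.

If $d<x_0/2$, then $\tau_\epsilon/\epsilon$ has a positive limit by~\eqref{eq:tau}. For $\epsilon=b_j/(4j)$ and $j$ large, we get $\tau_\epsilon\ge\epsilon/j$. Then~\eqref{eq:response} gives $\eta_\epsilon\ge b_j/4=j\epsilon$, a contradiction.

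If $d=x_0/2$, then $\tau_\epsilon=o(\epsilon)$. For $\epsilon=b_j\theta_j$ and $j$ large, we get $\tau_\epsilon\le b_i\theta_i$ for all $1\le i\le j$. Then~\eqref{eq:response} and~\eqref{eq:scales} give $\eta_\epsilon\le\tau_\epsilon+\sum_{i>j}b_i\le\tau_\epsilon+\epsilon/j$. This forces $d=0$, again a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:three}]
As $D_\phi$ is homogeneous, $Q$ and its Fréchet class may be multiplied by a common constant, so we do not normalize $Q$. Let $Q_t=(1+t\1_O)Q$. Its projection $P_t$ exists and is unique by the first part of the proof of Lemma~\ref{lem:foc}. Let $A=\phi''(1)/2$. By Lemma~\ref{lem:phi}~(ii),
\begin{equation}
\label{eq:poly}
\phi(1+y)\le Cy^2(1+|y|)^C,\qquad y\ge-1/2.
\end{equation}

(i) Let $O=\{(0,0,0)\}$. For $k\ge0$, let $S_k$ consist of the three permutations of $(k+1,k,k)$, and let $S=O\cup\bigcup_kS_k$. Give $Q$ the mass $1$ on $O$. On each cell of $S_k$, give it the mass $2^{-k}$ if $k$ is even and $2^{-k}/k$ if $k$ is odd. The masses $q_f>0$ of the cells $f\notin S$ are chosen below. For $P$ with the same margins as $Q$, put $\eta(P)=P(O)-1$. Then
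\begin{equation}
\label{eq:split}
D_\phi(P\mid Q_t)=(1+t)\,\phi\Big(\frac{1+\eta(P)}{1+t}\Big)+V(P),\qquad V(P)=\int_{O^c}\phi\Big(\frac{dP}{dQ}\Big)dQ.
\end{equation}
Comparison with $P=Q$ shows that $D_\phi(P_t\mid Q_t)\le\{A+o(1)\}t^2$. In particular $\eta_t=\eta(P_t)\to0$, and the first term of~\eqref{eq:split} at $P_t$ equals $\{A+o(1)\}(\eta_t-t)^2$.

Consider first $t>0$. Let $Z$ be the signed measure with mass $1$ on $O$, mass $(-1/2)^{k+1}$ on each cell of $S_k$, and no mass outside $S$. Its three margins vanish. For $s\in[0,1]$, the density of $Q+sZ$ on $S_k$ is $1-s/2$ for even $k$ and $1+sk/2$ for odd $k$. By~\eqref{eq:poly}, $V(Q+sZ)\le C_1s^2$, where $C_1$ does not depend on the masses outside $S$. Comparison with $s=tA/(A+C_1)$ gives $D_\phi(P_t\mid Q_t)\le\{AC_1/(A+C_1)+o(1)\}t^2$. Hence
\begin{equation}
\label{eq:right}
\liminf_{t\to0^+}\frac{\eta_t}t\ge d,\qquad d=1-\Big(\frac{C_1}{A+C_1}\Big)^{1/2}>0.
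\end{equation}

To treat $t<0$, let $k$ be odd, $v(i)=(-2)^i\1(i\le k)$ and $u(i,j,l)=v(i)+v(j)+v(l)$. The bounded additive function $u$ equals $3$ on $O$, $-2^{k+1}$ on $S_k$ and $0$ on the rest of $S$. At $f=(i,j,l)$, it is bounded in absolute value by $M_f=2^i+2^j+2^l$. Since $\int u\,d(P-Q)=0$ and $(P-Q)(S_k)\ge-Q(S_k)$, we have $3\eta(P)\ge-6/k-\sum_{f\notin S}M_f|P(\{f\})-q_f|$. Letting $k\to\infty$,
\begin{equation}
\label{eq:leak}
3\eta(P)\ge-\sum_{f\notin S}M_f\,|P(\{f\})-q_f|.
\end{equation}
Choose $\gamma_f>0$ with $\sum_{f\notin S}M_f\gamma_f\le d/\sqrt A$. By Lemma~\ref{lem:phi}~(iii), there is $R_f$ such that $\phi(1+y)\ge y/\gamma_f$ for $y\ge R_f$. There is also $c_f>0$ such that $\phi(1+y)\ge c_fy^2$ on $[-1,R_f]$. Take the $q_f$ summable with $q_f\le c_f\gamma_f^2$. Distinguishing the two ranges of $y=P(\{f\})/q_f-1$, we find that $|P(\{f\})-q_f|\le\gamma_f\sqrt{V(P)}$ whenever $V(P)\le1$. Since $V(P_t)\le\{A+o(1)\}t^2$, inequality~\eqref{eq:leak} gives $\limsup_{t\to0^-}\eta_t/t\le d/3$. In view of~\eqref{eq:right}, $\eta_t$ is not differentiable at $0$.

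(ii) We use the irrational rotation of \citet[Example~4.1]{Lov21} with suitable weights. Let $\alpha$ be irrational and take sums modulo~1. Let $\mu_0$ and $\mu_1$ be the images of Lebesgue measure on $(0,1]$ under $x\mapsto(x,x)$ and $x\mapsto(x,x+\alpha)$, and let $O$ be the range of the second map. Put $\omega(x)=1/(1-\log x)$ and $Q=\omega\mu_0+\mu_1$.

If $z_0\mu_0+z_1\mu_1$ has null margins, then $z_1(x)=-z_0(x)=z_1(x-\alpha)$ almost everywhere, so $z_1$ is constant by ergodicity. Since $\omega(x)\to0$ as $x\to0$, the elements of the Fréchet class dominated by $Q$ are exactly the measures $Q+s(\mu_0-\mu_1)$ with $s\in[0,1]$. Their divergence relative to $Q_t$ is
\[
(1+t)\,\phi\Big(\frac{1-s}{1+t}\Big)+\int_0^1\omega\,\phi(1+s/\omega)\,dx.
\]
For $t\ge0$, both terms increase with $s$, so the minimizer is $s_t=0$. The integral is at most $C_1s^2$ by~\eqref{eq:poly}, as all powers of $1/\omega$ are integrable. The comparison leading to~\eqref{eq:right} then gives $\liminf_{t\to0^-}s_t/|t|>0$.
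\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:deriv} shows that (i) implies (ii). Next,
\begin{equation}
\label{eq:contam}
(1-\epsilon)Q+\epsilon\delta_e=e^{\epsilon g_\epsilon}Q,\qquad\text{where }g_\epsilon\to\1_{\{e\}}/Q(\{e\})-1\text{ uniformly as }\epsilon\to0,
\end{equation}
so (ii) implies (iii). By Theorem~\ref{thm:neg}, (iii) implies (i).

In view of Theorem~\ref{thm:C1}, it remains to exhibit a nonlinear derivative when Condition~\ref{cond:growth} holds and $\phi''(0)<\infty$. In that case $\phi'(0)$ is finite, and $2\phi'(v)=\phi'(0)$ for some $v\in(0,1)$. Let
\[
P=\frac13\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad Q=\frac13\begin{bmatrix}1&1/v\\1/v&1\end{bmatrix},\qquad Z=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
The Fréchet class of $P$ is $\{P+sZ:0\le s\le1/3\}$. The derivative of $D_\phi(P+sZ\mid Q)$ at $s=0$ is $\phi'(0)-2\phi'(v)+\phi'(1)=0$. So $\Sc^*(Q)=P$ and $\Kc$ is the half-line generated by $dZ/dQ$. For $g=\1_{\{(2,2)\}}$, formula~\eqref{eq:J} gives $J[Q](g)\ne0$ and $J[Q](-g)=0$.
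\end{proof}

\section{Proofs of the results of Section~\ref{sec:app}}
\label{proofs:app}

\begin{proof}[\bf Proof of Corollary~\ref{cor:IF}]
Part (i) follows from~\eqref{eq:contam} and Theorem~\ref{thm:deriv}. For (ii), let $v_n\to v$ in $\R^k$. Theorem~\ref{thm:deriv} with $t_n=n^{-1/2}$ and $g_n=\sqrt nf_{\theta_0+v_n/\sqrt n}$ gives $\sqrt n\{\Sc^*(Q_{\theta_0+v_n/\sqrt n})-\Sc^*(Q)\}\to J[Q](v^\top\dot f)$, and the same holds along subsequences. This is the hypothesis of the extended continuous mapping theorem \citep[Theorem~18.11]{Van98}, which allows $v_n$ to be replaced by the weakly convergent sequence $\sqrt n(\theta_n-\theta_0)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:second}]
Call an array \emph{additive} if it has the form $\alpha_i-\beta_j$. Equivalently, it has integral zero against every \emph{swap} $\delta_{(i,j)}+\delta_{(i',j')}-\delta_{(i,j')}-\delta_{(i',j)}$. If $p_{ij}=0$, choose $i'$ and $j'$ with $p_{i'j}>0$ and $p_{ij'}>0$. The corresponding swap contradicts Lemma~\ref{lem:foc}, since $\phi'(0)=-\infty$. So $p>0$, and Lemma~\ref{lem:foc} applied to all swaps shows that $\log(p/q)$ is additive. The same holds for $p'=\Sc^*(q')$ and $\log(p'/q')$. We shall also use the following fact.
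\begin{itemize}
\item[($\ast$)] If $u$ is additive, $d$ is summable with null margins and $(ud)^-$ is summable, then $ud$ is summable with sum zero.
\end{itemize}
Indeed, Lemma~\ref{lem:trunc} gives finitely supported $d_n\preceq d$ with null margins and $d_n\to d$. We have $\sum ud_n=0$, and ($\ast$) follows from Fatou's lemma and dominated convergence.

Let $e=(i_0,j_0)$. The array $v=\1_{\{e\}}-h_e$ is the point of $\Nc^\perp$ closest to $\1_{\{e\}}$ in $L^2(p)$. It is additive, because swaps divided by $p$ belong to $\Nc$. Write $v_{ij}=\alpha_i-\beta_j$ with $\beta_{j_0}=0$, and define $v'$ by replacing each $\alpha_i$ and $\beta_j$ by the nearest point of $[0,1]$. Being bounded and additive, $v'$ lies in $\Nc^\perp$. Moreover, $|\1_{\{e\}}-v'|\le|\1_{\{e\}}-v|$ in every cell. Hence $v'=v$, and $|h_e|\le1$.

Let $r=q'/q$, $s=p'/p$ and $u=\log(s/r)$, which is additive. Since $\psi\ge0$,
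\[
(s-1)u=\psi(s)-\psi(r)+s\psi(r/s)\ge\psi(s)-\psi(r).
\]
Applying ($\ast$) with $d=p'-p=p(s-1)$ gives $\sum p\psi(s)\le\sum p\psi(r)=\Delta$. As $x+|\log x|\le C\{1+\psi(x)\}$, the arrays $r$ and $u$ are in $L^1(p)$. Applying ($\ast$) with $d=ph_e$ gives $\sum ph_eu=0$. Also, $v$ is bounded and additive, so $p'_e-p_e=\sum ph_e(s-1)$. Finally, $s-r=u+\psi(s)-\psi(r)$, whence
\[
\big|p'_e-p_e-\{\mathsf J(q'-q)\}_e\big|=\Big|\sum ph_e(s-r)\Big|=\Big|\sum ph_e\{\psi(s)-\psi(r)\}\Big|\le2\Delta.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:CLT}]
The array $q'=q_n+\rho/n$ is strictly positive, and it is in $\Dc$ because $\rho\in\Mc$ and $\rho/q'\le n$. Let $\Delta_n$ be the corresponding value of $\Delta$. Fix a cell, omit its index, and let $N$ be its count. As $N$ is binomial, $\Ex\{1/(N+1)\}\le\min\{1,1/(nq)\}$. By Jensen's inequality, $\Ex\log\{nq/(N+1)\}\le0$. Separating the cases $N=0$ and $N\ge1$, we also have $\log\{(N+1)/(N+\rho)\}\le\{2+\log(1/\rho)\}/(N+1)$. Therefore
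\[
\Ex\,\psi\Big(\frac{N+\rho}{nq}\Big)=\frac\rho{nq}+\Ex\log\frac{nq}{N+\rho}\le\frac\rho{nq}+\{2+\log(1/\rho)\}\min\Big(1,\frac1{nq}\Big).
\]
The quantity $\sqrt n\min\{1,1/(nq)\}$ is at most $q^{-1/2}$ and tends to zero. By~\eqref{eq:sum} and dominated convergence, $\sqrt n\,\Ex\Delta_n\to0$. Moreover, $\sup_e|(\mathsf J\rho)_e|\le\sum_fw_f\rho_f<\infty$. Proposition~\ref{prop:second} now gives the stated expansion.

For every set $F$ of cells,
\[
\Ex\sum_{f\notin F}w_f\sqrt n\,|q_{n,f}-q_f|\le\sum_{f\notin F}p_f/\sqrt{q_f},
\]
so the arrays $w\sqrt n(q_n-q)$ are tight in $\ell^1$. By the multivariate central limit theorem, they converge weakly in $\ell^1$ to a centered Gaussian array. Since $|h_e|\le1$, the linear map $wd\mapsto\mathsf Jd$ is continuous from $\ell^1$ to $\ell^\infty$, and weak convergence follows. The expression of the covariances is obtained from that of the multinomial covariances and from $\sum_fq_fw_fh_e(f)=0$.
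\end{proof}

\end{document}
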